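# Trading Samples for Subcube Queries in Uniformity Testing of Unate Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Nadimpalli, Qiao, and Rubinfeld showed that testing uniformity of a unate distribution over $\{\pm1\}^n$ takes $\widetilde\Theta(n^{3/2})$ samples. We determine how far this can be lowered by a tester that draws $m$ samples and also makes $q\le m$ adaptive conditional queries to subcubes of dimension at most $d$. At a small constant distance, and up to polylogarithmic factors, we prove the following.

- **The Sample–Query Trade-off:** A tester exists if and only if $m\ge n^{3/2}$, or $q\ge n/\sqrt d$, or both $q\ge n/d$ and $mq\ge n^{3/2}$. The same holds for monotone distributions with $n$ in place of $n^{3/2}$.
- **A Plateau at $n^{3/4}$:** For $d\le n^{1/4}$, the least total cost $m+q$ is $n/d$, as for monotone distributions. For $d\ge n^{1/2}$ it is $n/\sqrt d$, as for arbitrary distributions. In between, it stays at $n^{3/4}$.

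Scaling $m$ and $q$ by $\varepsilon^{-2}$ gives the answer at every distance $e^{-c\sqrt n}\le\varepsilon\le c$, where $c>0$ is an absolute constant, up to factors polylogarithmic in $n/\varepsilon$. All our lower bounds come from one construction of non-product distributions.

## 1 Introduction

There are two standard ways to avoid the exponential cost of testing uniformity over $\{\pm1\}^n$. The first is a structural promise. A distribution is *monotone* if its mass function is non-decreasing in every coordinate, and *unate* if it becomes monotone after some coordinates are negated. The sample complexity is $\widetilde\Theta(n)$ under the first promise [RS09] and $\widetilde\Theta(n^{3/2})$ under the second [LNQR26].

The second way is stronger access. A *subcube query* fixes some coordinates and returns a draw from the resulting conditional distribution. With such queries, $\widetilde O(\sqrt n)$ calls suffice without any promise [CCK+21], and $\widetilde\Omega(\sqrt n)$ are needed even for monotone distributions [CCR+25]. Lee et al. conclude that unateness brings no benefit in this model [LNQR26, Remark 4].

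That conclusion charges every call equally and allows subcubes of every dimension. For a different problem, Lee et al. use a finer accounting, which counts samples and queries separately and bounds the dimension of the queries [LNQR26, Theorem 6]. The distinction is natural: given the mass function up to normalization, a $d$-dimensional query can be answered with $2^d$ evaluations. We ask how much of the $n^{3/2}$ lower bound survives under this accounting.

### 1.1 Our Results

We write $\mathcal U$ for the uniform distribution and $\ell:=\ln(n/\varepsilon)$. Tildes hide powers of $\ell$.

**Definition 1.** An *$(m,q,d)$-tester* for a class $\mathcal C$ at distance $\varepsilon$ draws at most $m$ samples and makes at most $q$ adaptive subcube queries, each with at most $d$ free coordinates. It accepts $\mathcal U$ with probability at least $2/3$. It rejects each $\mathcal D\in\mathcal C$ with $\mathrm d_{\rm TV}(\mathcal D,\mathcal U)\ge\varepsilon$ with probability at least $2/3$.

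Throughout, $1\le d\le n$, and we set
$$M:=\varepsilon^2m,\qquad Q:=\varepsilon^2q,\qquad \Gamma:=\begin{cases}n^{3/2}&\text{for unate distributions,}\\ n&\text{for monotone distributions.}\end{cases}$$

#### 1.1.1 The Sample–Query Trade-off

Once there are enough queries, they can be exchanged for samples.

**Theorem 2.** *Let $\varepsilon\in(0,1)$.*

1. *For unate or monotone distributions, and every $q$ with $n/d\le\varepsilon^2q\le n$, there is an $\big(\widetilde O(q+\Gamma/(\varepsilon^4q)),\,\widetilde O(q),\,d\big)$-tester.*
2. *For arbitrary distributions, there is an $(m,q,d)$-tester with $m,q=\widetilde O(n/(\sqrt d\,\varepsilon^2))$.*

Our main result is the matching lower bound.

**Theorem 3.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $e^{-c\sqrt n}\le\varepsilon\le c$. Suppose there is an $(m,q,d)$-tester for unate or for monotone distributions.*

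1. *If $Q\le cn/(d\ell)$, then $M\ge c\,\Gamma/\ell^2$.*
2. *If $Q+1\le cn/(\sqrt d\,\ell^3)$, then $M(Q+1)\ge c\,\Gamma/\ell^3$. If the tester works for arbitrary distributions, the same hypothesis forces $M>n^2$.*

Thus, at a small constant distance, the bound $\Omega(n^{3/2}/\log^2n)$ of [LNQR26] survives $\Omega(n/(d\log n))$ adaptive queries. Together, the theorems describe the feasible budgets.

**Corollary 4.** *Let $n,\varepsilon$ be as in Theorem 3, and let $q\le m$. Up to factors of $\mathrm{poly}(\ell)$, an $(m,q,d)$-tester for unate or monotone distributions exists if and only if one of the following holds:*
$$\text{(a) } M\ge\Gamma;\qquad \text{(b) } Q\ge n/d\ \text{ and }\ MQ\ge\Gamma;\qquad \text{(c) } Q\ge n/\sqrt d.$$

For example, take unate distributions, unrestricted subcubes, and a small constant $\varepsilon$. The sample complexity is $\widetilde\Theta(n^{3/2}/q)$ for $1\le q\le\sqrt n/\mathrm{polylog}(n)$, so it is still about $n$ at the end of this range. A further polylogarithmic increase in $q$ brings it down to $\widetilde O(\sqrt n)$.

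#### 1.1.2 A Plateau at $n^{3/4}$

**Corollary 5.** *Let $n,\varepsilon$ be as in Theorem 3. Up to factors of $\mathrm{poly}(\ell)$, the minimum of $\varepsilon^2(m+q)$ over all $(m,q,d)$-testers is as follows.*

| Promise | $d\le n^{1/4}$ | $n^{1/4}\le d\le n^{1/2}$ | $d\ge n^{1/2}$ |
|---|---|---|---|
| Monotone | $n/d$ | $n/d$ | $\sqrt n$ |
| Unate | $n/d$ | $n^{3/4}$ | $n/\sqrt d$ |
| None | $n/\sqrt d$ | $n/\sqrt d$ | $n/\sqrt d$ |

The three rows agree at $d=1$ and at $d=n$. Unateness saves a polynomial factor at every $d=n^\alpha$ with $0<\alpha<1/2$, and all three rows are polynomially separated when $1/4<\alpha<1/2$.

### 1.2 Main Ideas

We take $\varepsilon$ constant and ignore logarithms in this overview.

**Upper Bound.** Let $I$ be the $\ell_1$ norm of the mean vector. If $I$ is large, then $n^{3/2}/I^2$ samples detect it. Suppose that $I$ is small. In a unate distribution, the conditional biases of a coordinate all have the same sign, so random restrictions also have mean vectors of small $\ell_1$ norm. At some scale these vectors have large $\ell_2$ norm, and therefore they have large entries. We find such an entry with $I^2+n/d$ queries.

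**Lower Bound.** We perturb $\mathcal U$ by the maximum of polynomially many random *terms*. A term is a threshold function on about $w^2$ random coordinates, smoothed so that it rises over $w$ steps. Each marginal then has bias about $w/n$. A random orientation hides these biases from $n^{3/2}/w^2$ samples.

The difficulty is that queries are adaptive and may use the samples. The smoothing ensures that exchanging one coordinate of one term changes all conditional probabilities by a factor $1\pm O(1/w)$. After $w^2$ queries, such an exchange still changes the likelihood of the transcript by only a constant factor. A switching argument then shows that *every* edge of the cube has posterior expected bias $O(w/n)$. The at most $qd$ bits returned by the queries therefore have divergence $O(qdw^2/n^2)$ from uniform bits. Taking $w^2\approx q$ gives Theorem 3(2). Taking $w=1$ and reversing the divergence gives Theorem 3(1).

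### 1.3 Related Work

Conditional sampling originates in [CFGM16, CRS15], and its subcube version was developed in [BC18]. The closest earlier lower bounds concern extreme values of our parameters.

- For $q=0$, they are the bounds of [RS09, LNQR26]. These hold even at distances close to $1$, which Theorem 3 does not cover.
- For $d=n$, Chakrabarty et al. [CCR+25] prove $m+q=\widetilde\Omega(\sqrt n/\varepsilon^2)$ for monotone distributions. Their instances are product distributions. These can be tested with $O(\sqrt n/\varepsilon^2)$ samples [CDKS17], so they cannot yield our trade-off.
- For $d=1$, Blanca et al. [BCŠV24] prove $m+q=\Omega(n/\varepsilon^2)$ for arbitrary distributions. Theorem 3 extends this, up to a logarithm, to monotone distributions.

Our upper bounds use the random restrictions and the mean tester of Canonne et al. [CCK+21], who proved Theorem 2(2) for $d=1$ and $d=n$. Lemma 9 is a variant of their main inequality.

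Our construction is a smoothed relative of Talagrand's random DNF [Tal96], used for testing lower bounds in [BB16, CWX17], and of the random subcube mixtures of [RS09]. The random orientation comes from [LNQR26]. The likelihood estimate in Lemma 16 follows the advanced composition argument of differential privacy [DRV10].

### 1.4 Discussion

**Scarce Samples.** Our testers spend one sample on each subcube that they query. Theorem 3 also applies when $m<q$, but we do not claim that it is tight there.

**Testing Unateness.** Lee et al. point out the shortage of non-product lower bound techniques for the subcube model. Lemmas 14 and 16 give one that handles adaptive queries of any dimension. We apply it only to uniformity testing, and prove no new bound for testing unateness itself.

## 2 Preliminaries

We assume $n\ge2$. Expectations over $x$ and measures of sets are uniform unless stated otherwise. Let $\Delta_if(x):=f(x)-f(x^{\oplus i})$, where $x^{\oplus i}$ is $x$ with coordinate $i$ negated. We use the standard relations
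$$\mathrm{Inf}_i[f]:=\tfrac14\mathbf E[(\Delta_if)^2]=\sum_{R\ni i}\widehat f(R)^2,\qquad \mathbf{Var}[f]\le\sum_i\mathrm{Inf}_i[f],\qquad 2\,\mathrm d_{\rm TV}^2\le \mathrm d_{\rm KL}\le \mathrm d_{\chi^2}.$$

**Fact 6** (Small-set expansion [O'D14, Chapter 9]). *If $g:\{\pm1\}^k\to\{0,1\}$ has mean $\alpha$ and $0\le\theta\le1$, then $\sum_R\theta^{|R|}\widehat g(R)^2\le\alpha^{2/(1+\theta)}$.*

**Fact 7** (Bounded differences [McD89]). *Let $Z$ be a function of $t$ independent variables that changes by at most $b$ when one of them changes. Then $\mathbf E[e^{\lambda(Z-\mathbf EZ)}]\le e^{\lambda^2tb^2/8}$ for all real $\lambda$.*

**Theorem 8** (Mean testing [CCK+21, Theorem 1.3]). *Let $0<v\le\sqrt r$. Given $O(\sqrt r/\min\{v,v^2\})$ samples from an arbitrary distribution on $\{\pm1\}^r$, one can distinguish with probability $2/3$ between the uniform distribution and one whose mean vector has $\ell_2$ norm at least $v$.*

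## 3 Upper Bound

### 3.1 Useful Preliminaries

To draw a restriction $\rho\sim\mathcal R_s$, choose a uniform $s$-set $A$ of free coordinates, and fix the others according to a sample from $\mathcal D$. Let $\mu(\rho)\in[-1,1]^A$ be the mean vector of the conditional distribution $\mathcal D|_\rho$. Let $\mu(\mathcal D)$ be the mean vector of $\mathcal D$.

Let $\mathrm{Grad}(f)$ be the sum of $|f(x)-f(y)|$ over all edges $\{x,y\}$ of the cube. Pairing points along direction $i$ gives
$$\mathbf E_{\rho\sim\mathcal R_s}\|\mu(\rho)\|_1\le \mathrm{Grad}(\mathcal D)\ \text{ for all }\mathcal D,\qquad \mathrm{Grad}(\mathcal D)=\|\mu(\mathcal D)\|_1\ \text{ for unate }\mathcal D.\tag{1}$$

**Lemma 9.** *Every $\mathcal D$ satisfies $\sum_{s=1}^n\frac1s\,\mathbf E_{\rho\sim\mathcal R_s}\|\mu(\rho)\|_2\ge2\,\mathrm d_{\rm TV}(\mathcal D,\mathcal U)$.*

*Proof.* Let $p:=2^n\mathcal D$ and $g:=\mathrm{sign}(p-1)$. Let $\mathbf E_s$ average over a uniform $s$-set $A_s$ of free coordinates and *uniform* values for the others. The restricted functions satisfy
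$$\mathbf E_s\sum_{i\in A_s}\widehat{p_\rho}(i)\,\widehat{g_\rho}(i)=\sum_R\widehat p(R)\,\widehat g(R)\Pr[|R\cap A_s|=1].$$
For $R\ne\emptyset$, the quantity $\frac1s\Pr[|R\cap A_s|=1]$ is the probability that a random ordering of $[n]$ first meets $R$ at position $s$. These probabilities sum to $1$. Hence
$$\sum_s\frac1s\,\mathbf E_s\sum_{i\in A_s}\widehat{p_\rho}(i)\,\widehat{g_\rho}(i)=\mathbf E[(p-1)g]=2\,\mathrm d_{\rm TV}(\mathcal D,\mathcal U).$$
We have $\widehat{p_\rho}(i)=\mathbf E[p_\rho]\,\mu_i(\rho)$, and Parseval gives $\sum_i\widehat{g_\rho}(i)^2\le1$. The inner sum is therefore at most $\mathbf E[p_\rho]\,\|\mu(\rho)\|_2$. Finally, $\mathbf E[p_\rho]$ is the density of $\mathcal R_s$ with respect to uniform restrictions. ∎

### 3.2 Main Technical Lemma

For a restriction with $r$ free coordinates, define two statistics in $[0,1]$:
$$X_\infty(\rho):=\|\mu(\rho)\|_\infty^2,\qquad X_2(\rho):=\min\{\|\mu(\rho)\|_2,\|\mu(\rho)\|_2^2\}/\sqrt r.$$

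**Lemma 10.** *Let $\mathcal D$ be $\varepsilon$-far from uniform, and let $\gamma:=\varepsilon/(1+\ln n)$. For some power of two $r\le d$,*
$$\mathbf E_{\mathcal R_r}[X_\infty]\ge\min\left\{\frac{d\gamma^2}{16n},\ \frac{\gamma^4}{64\,\mathrm{Grad}(\mathcal D)^2}\right\},\qquad \mathbf E_{\mathcal R_r}[X_2]\ge\frac{\sqrt d\,\gamma^2}{3n}.$$

*Proof.* By Lemma 9, there is an $s$ such that $v:=\mu(\rho)$, for $\rho\sim\mathcal R_s$, satisfies $\mathbf E\|v\|_2\ge\gamma$. Let $r$ be the largest power of two not exceeding $\min\{s,d\}$, and put $\theta:=r/s$. Then $\theta\ge d/(2n)$ and $\sqrt r/s\ge\sqrt{d/2}/n$.

Choose a uniform $r$-subset $B$ of the free coordinates of $\rho$, and fix the rest according to $\mathcal D|_\rho$. This gives $\rho'\sim\mathcal R_r$ with $\mathbf E[\mu(\rho')\mid\rho,B]=v_B$. By Jensen's inequality, we may lower bound the expectation of a convex function of $\mu(\rho')$ by evaluating it at $v_B$.

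*The first bound.* Fix $v$, sort it so that $|v_1|\ge|v_2|\ge\cdots$, and let $V:=\mathbf E_B\|v_B\|_\infty^2$. Put $t:=\lceil1/(2\theta)\rceil\le s$. Each $j\le t$ is the first element of $B$ with probability at least $\theta(1-(j-1)\theta)\ge\theta/2$. Thus
$$V\ge\frac\theta2\sum_{j\le t}v_j^2\ge\frac{v_t^2}4.$$
Splitting $v$ after position $t$ gives
$$\|v\|_2\le\sqrt{2V/\theta}+(4V)^{1/4}\|v\|_1^{1/2}.$$
Take expectations, and apply Cauchy–Schwarz, concavity, and (1):
$$\gamma\le\sqrt{2\,\mathbf E[V]/\theta}+(4\,\mathbf E[V])^{1/4}\,\mathrm{Grad}(\mathcal D)^{1/2}.$$
One of the two summands is at least $\gamma/2$, which proves the first bound.

*The second bound.* Let $\kappa(u):=u^2$ on $[0,1]$ and $\kappa(u):=2u-1$ for $u\ge1$. This function is convex and increasing, and $\kappa(u)\le2\min\{u,u^2\}$. Since $z\mapsto\kappa(\sqrt z)$ is concave and vanishes at $0$, for $v\ne0$ we have
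$$\kappa(\|v_B\|_2)\ge\frac{\|v_B\|_2^2}{\|v\|_2^2}\,\kappa(\|v\|_2).$$
Hence $\mathbf E\,\kappa(\|\mu(\rho')\|_2)\ge\theta\,\mathbf E\,\kappa(\|v\|_2)\ge\theta\gamma^2$. Dividing by $2\sqrt r$ completes the proof. ∎

For either statistic $X$, we can distinguish "$\mathcal D|_\rho$ is uniform" from "$X(\rho)\ge u$" with $O((\log n)/u)$ queries to $\rho$. For $X_\infty$ this follows from Hoeffding's inequality, and for $X_2$ from Theorem 8. We combine these tests by Levin's work investment strategy (see [Gol17]).

> **Algorithm $\mathtt{Restrict}(X,\xi)$**
>
> 1. Set $b_0:=\lceil\log_2(2/\xi)\rceil$.
> 2. For each power of two $r\le d$ and each $b\in[b_0]$, draw $\lceil20b_0/(2^b\xi)\rceil$ restrictions from $\mathcal R_r$.
> 3. On each restriction, run the test with $u=2^{-b}$. Amplify the tests so that their error probabilities sum to at most $0.01$.
> 4. Reject if some test rejects. Otherwise accept.

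**Lemma 11.** *Let $(\varepsilon/n)^{O(1)}\le\xi\le1$. Then $\mathtt{Restrict}(X,\xi)$ uses $\widetilde O(1/\xi)$ samples and queries, and accepts $\mathcal U$ with probability at least $0.99$. If $\mathbf E_{\mathcal R_r}[X]\ge\xi$ for some power of two $r\le d$, it rejects with probability at least $0.98$.*

*Proof.* Since $2^b\le4/\xi$, each pair $(r,b)$ costs $\widetilde O(1/\xi)$. Completeness is immediate. For soundness, note that
$$\mathbf E[X]\le\xi/2+\sum_{b\le b_0}2^{1-b}\Pr[X\ge2^{-b}].$$
Some $b$ therefore has $\Pr[X\ge2^{-b}]\ge2^b\xi/(4b_0)$. Step 2 finds such a restriction except with probability $e^{-5}$. ∎

### 3.3 Proof of Theorem 2

Item 2 follows from Lemmas 10 and 11 with $X=X_2$.

For Item 1, set $I:=\varepsilon^2\sqrt q$, so that $\varepsilon\le I\le\varepsilon\sqrt n$. The *query stage* runs $\mathtt{Restrict}(X_\infty,\xi)$. By Lemma 10, we can choose $\xi=\widetilde\Theta(1/q)$ so that it rejects every distribution that is $\varepsilon/2$-far from uniform and has $\mathrm{Grad}\le3I$. This stage makes $N_0=\widetilde O(q)$ calls and needs no promise. We add a *sample stage*, and reject if either stage rejects.

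**Unate Distributions.** Run the tester of Theorem 8 on $\mathcal D$ with $v=I/\sqrt n\le1$, amplified to error $0.01$. It uses $O(n^{3/2}/I^2)$ samples and rejects if $\|\mu(\mathcal D)\|_1\ge I$. Otherwise (1) gives $\mathrm{Grad}(\mathcal D)<I$, and the query stage applies.

**Monotone Distributions.** With only $\widetilde O(n/I^2+q)$ samples, we may miss rare points that dominate the mean. We handle them by truncation.

Let $W(x):=\sum_ix_i$. Let $h_0=\Theta(\sqrt{n\ell})$ be an integer, and draw $m_0:=\lceil C_0(h_0^2/I^2+N_0)\rceil$ samples. Here $C_0$, and then the constant in $h_0$, are chosen sufficiently large. Reject if some sample has $|W|>h_0$, or if the empirical mean of $W$ exceeds $I/2$.

Put $\delta:=\Pr_{\mathcal D}[|W|>h_0]$ and $\overline W:=W\cdot\mathbf 1[|W|\le h_0]$. By Hoeffding's inequality, this stage accepts $\mathcal U$ with probability at least $0.99$. It rejects with probability at least $0.99$ if $\delta\ge5/m_0$ or $\mathbf E_{\mathcal D}[\overline W]\ge I$.

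Suppose that $\mathcal D$ is monotone and $\varepsilon$-far, and that neither condition holds. Among the $h_0$ integers $h\in(h_0,3h_0]$ with the parity of $n$, choose one with $\Pr_{\mathcal D}[W=h]\le\delta/h_0$. Let $f:=\mathcal D\cdot\mathbf 1[W\le h]$.

The signed increments of $f$ along upward edges sum to $\sum_xf(x)W(x)$. They are negative only on edges leaving the level $W=h$. Therefore
$$\mathrm{Grad}(f)\le I+3h_0\delta+2n\delta/h_0\le2I.$$
Let $\mathcal D'$ be the normalization of $f$. Since $\delta\le5\varepsilon^2/C_0$, it is $\varepsilon/2$-far from uniform and has $\mathrm{Grad}(\mathcal D')\le3I$. So the query stage rejects $\mathcal D'$ with probability at least $0.98$.

It remains to compare the runs on $\mathcal D$ and $\mathcal D'$. Each drawn restriction can be coupled with failure probability at most $\delta$. For a restriction drawn from $\mathcal D'$, each answer can be coupled with failure probability $\Pr_{\mathcal D}[W>h\mid\rho]$. This has expectation at most $2\delta$, because $\mathcal D'\le2\mathcal D$. The runs thus differ with probability at most $2N_0\delta\le10/C_0$, and the query stage rejects $\mathcal D$ with probability at least $0.9$. ∎

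## 4 Lower Bound

Throughout this section, $n$ is large and $m\le N^2$, where $N:=n/\varepsilon$. Set $L:=\lceil20\ell\rceil$ and $\eta:=10^4\varepsilon$. Thus $e^{-L}\le N^{-20}$, and we may assume $\eta\le1/10$. Fix an integer $w\ge1$ satisfying
$$160\,w^2L^2\le n,\tag{2}$$
and put $k:=8w^2L$ and $\tau:=wL/n$. All hidden constants in this section are absolute.

### 4.1 The Hard Distributions

We need a window of width $w$, far in the binomial tail, across which the tail probability drops by only a constant factor. Let $G(t):=\Pr[\mathrm{Bin}(k,1/2)\ge t]$.

**Lemma 12.** *There is an integer $a\ge k/2$ such that $\nu:=G(a)$ and $\nu':=G(a+w)$ satisfy $e^{-5L}\le\nu'\le\nu\le e^{-L}$ and $\nu'\ge e^{-5}\nu$.*

*Proof.* Let $a_j:=k/2+(2L+j)w\le k$ for $0\le j\le L$. Hoeffding's inequality gives $G(a_0)\le e^{-L}$. The standard estimate $2^{-k}\binom k{k/2+s}\ge e^{-4s^2/k}/(k+1)$ gives
$$G(a_L)\ge e^{-4.5L}/(k+1)\ge e^{-5L}.$$
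Hence one of the $L$ ratios $G(a_{j+1})/G(a_j)$ is at least $e^{-5}$. Take $a=a_j$. ∎

Let $T:=\lfloor1/(4\nu)\rfloor$, so that $1/8\le T\nu\le1/4$ and $T\le e^{5L}$. Draw a tuple $S=(S_1,\dots,S_T)$ of independent uniform $k$-subsets of $[n]$. Independently, choose orientations $\sigma^{(1)},\dots,\sigma^{(T)}\in\{\pm1\}^n$ in one of three ways.

- In the *monotone ensemble*, all of them equal $1^n$.
- In the *unate ensemble*, all of them equal one uniformly random $\sigma$.
- In the *unrestricted ensemble*, they are independent and uniform.

Let $A_j(x):=\{i:x_i=\sigma^{(j)}_i\}$ and $\psi(y):=\min\{1,\max\{0,(y-a)/w\}\}$. Define
$$\phi_j(x):=\frac{|A_j(x)|}{n}\,\psi\big(|A_j(x)\cap S_j|\big),\qquad \Phi:=\max_j\phi_j,\qquad p:=1+\eta(\Phi-\mathbf E_x\Phi).$$
The hard distribution is $\mathcal D:=2^{-n}p$. The factor $|A_j(x)|/n$ will make Lemma 14 hold at every point, however atypical.

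Since $1/2\le p\le3/2$, every subcube has positive mass. The first ensemble produces monotone distributions, and the second produces unate ones.

The terms $\phi_j$ are independent, after conditioning on $\sigma$ in the unate ensemble. Each is supported on a set of measure at most $\nu$. Consequently,
$$\text{replacing one term changes }\Phi\text{ only on a set of measure at most }2\nu.\tag{3}$$

**Lemma 13.** *In each ensemble, $\mathrm d_{\rm TV}(\mathcal D,\mathcal U)\ge\varepsilon$ with probability $1-o(1)$.*

*Proof.* Let $E_j:=\{x:|A_j(x)\cap S_j|\ge a+w\}$, a set of measure $\nu'$. We first show that $E_j\cap E_{j'}$ has expected measure at most $2\nu'^2$ for $j\ne j'$.

In the unrestricted ensemble the expectation is $\nu'^2$. In the other two, let $g:\{\pm1\}^k\to\{0,1\}$ indicate that at least $a+w$ coordinates are $+1$. A fixed set $R$ lies in $S_{j'}$ with probability at most $(k/n)^{|R|}$. By Plancherel, Fact 6, and (2), the expectation is at most
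$$\sum_R(k/n)^{|R|}\,\widehat g(R)^2\le(\nu')^{2/(1+k/n)}\le\nu'^2e^{10kL/n}\le2\nu'^2.$$

Next, $\mathbf E_x[\phi_j\mathbf 1_{E_j}]\ge\nu'/2$, and pointwise
$$\Phi\ge\sum_j\phi_j\mathbf 1_{E_j}-\sum_{j<j'}\mathbf 1_{E_j\cap E_{j'}}.$$
The expectation of $\mathbf E_x\Phi$ is therefore at least
$$T\nu'/2-(T\nu')^2\ge T\nu'/4\ge e^{-5}/32.$$
By (3) and Fact 7, $\mathbf E_x\Phi\ge e^{-5}/48$ with probability $1-o(1)$. Since $\Phi$ vanishes on measure at least $3/4$, we then have $\mathrm d_{\rm TV}(\mathcal D,\mathcal U)\ge\frac34\eta\,\mathbf E_x\Phi\ge\varepsilon$. ∎

### 4.2 Main Technical Lemma

Fix the orientations arbitrarily. A *swap* of $S$ is a tuple obtained by applying a transposition of $[n]$ to one of the sets $S_j$. There are at most $Tn^2$ swaps. Given a distribution $\pi$ on tuples and $K\ge1$, call $S$ *$K$-stable for $\pi$* if $\pi(S)\le K\pi(S')$ for every swap $S'$ of $S$.

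**Lemma 14.** *For every $\pi$, every $x\in\{\pm1\}^n$, and every $i\in[n]$,*
$$\mathbf E_{S\sim\pi}|\Delta_i\Phi(x)|\le17K\tau+\Pr_{S\sim\pi}[S\text{ is not }K\text{-stable}].$$

*Proof.* Let $J=J(x)$ be the least index maximizing $\phi_j(x)$, and define
$$R_i(x):=\frac{|A_J(x)|}{n}\,\mathbf 1[i\in A_J(x)\cap S_J].$$
Suppose that $\Phi(x)>\Phi(x^{\oplus i})$. Then $i\in A_J(x)$, since otherwise flipping $i$ could not decrease $\phi_J$. Also,
$$\Phi(x)-\Phi(x^{\oplus i})\le\phi_J(x)-\phi_J(x^{\oplus i})\le\frac1n+\frac{R_i(x)}w.$$
Exchanging the roles of the endpoints, we obtain in all cases
$$|\Delta_i\Phi(x)|\le\frac1n+\frac{R_i(x)+R_i(x^{\oplus i})}{w}.\tag{4}$$

Fix $j$ with $i\in A_j(x)$, and fix $i'\in A_j(x)$. Exchanging $i$ and $i'$ in $S_j$ is a bijection on tuples. It preserves the value at $x$ of every term, and hence preserves $J$. Therefore
$$\Pr_\pi[S\text{ stable},\,J=j,\,i\in S_j]\le K\Pr_\pi[J=j,\,i'\in S_j].$$
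Sum over $i'\in A_j(x)$ and use $|S_j|=k$ to get
$$|A_j(x)|\cdot\Pr_\pi[S\text{ stable},\,J=j,\,i\in S_j]\le Kk\Pr_\pi[J=j].$$
Summing over these $j$ gives $\mathbf E_\pi[R_i(x)\mathbf 1[S\text{ stable}]]\le Kk/n$. The same holds at $x^{\oplus i}$.

By (4), stable tuples contribute at most $1/n+2Kk/(wn)\le17K\tau$. For the other tuples, use $|\Delta_i\Phi|\le1$. ∎

### 4.3 The Samples

**Lemma 15.** *There is a constant $c_1>0$ with the following property. Draw $\mathcal D$ from the monotone or unate ensemble, and then draw $m$ samples from it. If $Mw^2L^2\le c_1\Gamma$, the law of the samples is within total variation distance $0.1$ of $\mathcal U^{\otimes m}$. For the unrestricted ensemble, this holds for all $m\le N^2$.*

*Proof.* We use the second moment method [IS03]. Let $\Phi,\Phi'$ be independent draws from the ensemble, and let $\lambda:=m\eta^2$. The $\chi^2$-divergence in question satisfies
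$$1+\mathrm d_{\chi^2}=\mathbf E\big[(1+\eta^2\,\mathbf{Cov}_x(\Phi,\Phi'))^m\big]\le\mathbf E\big[e^{\lambda\,\mathbf{Cov}_x(\Phi,\Phi')}\big].$$

In the unate ensemble, condition on the two orientations $\sigma,\sigma'$. In every ensemble, the covariance is now a function of $2T$ independent terms. By (3), changing one term changes it by at most $2\nu$. Fact 7 lets us replace the covariance by its mean over the terms, at the cost of a factor $e^{\lambda^2T\nu^2}\le e^{N^4\nu}=1+o(1)$.

In the unrestricted ensemble, the expectation of $\Phi(x)$ does not depend on $x$. The mean covariance is then $0$, and we are done.

For the other ensembles, let $F(x):=\mathbf E_S\Phi(x)$ with all orientations equal to $1^n$. Lemma 14, with $\pi$ uniform and $K=1$, gives $|\Delta_iF|\le17\tau$. Thus $\mathrm{Inf}_i[F]=O(\tau^2)$ for all $i$.

In the monotone ensemble, the mean covariance is $\mathbf{Var}[F]=O(n\tau^2)$. So
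$$1+\mathrm d_{\chi^2}\le(1+o(1))\exp\big(O(Mw^2L^2/n)\big).$$

In the unate ensemble, the mean covariance is
$$\sum_{R\ne\emptyset}\widehat F(R)^2\prod_{i\in R}\sigma_i\sigma_i'.$$
This is a mean-zero function of the independent signs $\sigma_i\sigma_i'$. Flipping the $i$th sign changes it by at most $2\,\mathrm{Inf}_i[F]$. A second application of Fact 7 gives
$$1+\mathrm d_{\chi^2}\le(1+o(1))\,e^{O(\lambda^2n\tau^4)}=(1+o(1))\exp\big(O\big((Mw^2L^2/n^{3/2})^2\big)\big).$$
In both cases, a small $c_1$ gives $\mathrm d_{\chi^2}\le0.02$. ∎

### 4.4 The Queries

Fix the orientations and the tester's random coins. We may assume that the tester draws all $m$ samples before its first query. We reveal each answer one free coordinate at a time.

A *history* $H$ consists of the samples and the answer bits revealed so far. Let $\pi_H$ be the posterior law of $S$ given $H$. Since the prior is uniform, $\pi_H(S)$ is proportional to $\Pr[H\mid S]$. Define
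$$u(H):=\Pr_{S\sim\pi_H}[S\text{ is not }e^4\text{-stable for }\pi_H].$$

**Lemma 16.** *If $H$ consists of the samples alone, then $\mathbf E[u(H)]\le N^{-10}$. If*
$$q\eta^2\le w^2/(768L),\tag{5}$$
*then the same bound holds for the history just before any given bit of any given query.*

*Proof.* The quantity $\mathbf E[u(H)]$ is the probability that the true tuple $S$ has a swap $S'$ with
$$\ln\frac{\Pr[H\mid S]}{\Pr[H\mid S']}>4.$$
Fix $S$ and a swap $S'$, with densities $p$ and $p'$. The corresponding functions $\Phi$ and $\Phi'$ differ by at most $1/w$ everywhere. By (3), they agree outside a set $Z$ of measure at most $2\nu$. Since $p,p'\ge1/2$,
$$\left|\ln\frac{p(x)}{p'(x)}\right|\le\frac{2\eta}{w}\big(\mathbf 1_Z(x)+2\nu\big)\le\frac{4\eta}w.\tag{6}$$

*Samples.* Two or more samples fall in $Z$ with probability at most $\binom m2(3\nu)^2$. Otherwise, by (6), the samples contribute at most $2\eta(1+2m\nu)\le1$ to the log-likelihood ratio. Summed over all swaps, the failure probability is at most $5Tn^2m^2\nu^2\le2N^{-14}$. This proves the first claim.

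*Queries.* Put $b:=8\eta/w\le1$. By (6), the conditional probability of any event in any subcube changes by a factor in $[e^{-b},e^b]$ when $S$ is replaced by $S'$. In particular, a partly revealed answer contributes at most $1$.

A complete answer contributes a variable $Y\in[-b,b]$ with $\mathbf E[e^{-Y}\mid\text{past}]=1$. Hoeffding's lemma then gives $\mathbf E[Y\mid\text{past}]\le b^2/2$. By (5), $qb^2\le1/(12L)$. By the Azuma–Hoeffding inequality, the complete answers contribute at most $qb^2/2+1\le2$, except with probability
$$e^{-1/(2qb^2)}\le e^{-6L}.$$
Summed over all swaps, this is at most $Tn^2e^{-6L}\le N^{-18}$. Outside the failure events, the three contributions total at most $4$. ∎

We compare two experiments, both of which draw $S$ and then draw the samples from $\mathcal D$. The *real* experiment answers queries according to $\mathcal D$. The *hybrid* experiment answers them with uniform points of the queried subcubes. Let $\delta_{\rm qry}$ be the total variation distance between their transcripts.

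**Lemma 17.** *We always have $\delta_{\rm qry}^2=O(Qd\tau)$. If (5) holds, then $\delta_{\rm qry}^2=O(Qd\tau^2)$.*

*Proof.* Write $\mathbf E_C$ and $\mathbf{Var}_C$ for the mean and variance under the uniform distribution on a subcube $C$.

*The first bound.* For fixed $S$ and $C$, using $p\ge1/2$ and $|\Delta_i\Phi|\le1$,
$$\mathrm d_{\rm KL}(\mathcal U|_C,\mathcal D|_C)\le\mathbf E_C\left[\frac{(p-\mathbf E_Cp)^2}{p\cdot\mathbf E_Cp}\right]\le4\eta^2\,\mathbf{Var}_C[\Phi]\le\eta^2\sum_{i\text{ free}}\mathbf E_C|\Delta_i\Phi|.$$
Consider the joint law of $S$ and the transcript. By the chain rule, $\mathrm d_{\rm KL}(\text{hybrid},\text{real})$ is the sum over the queries of the left-hand side, averaged in the hybrid experiment.

In that experiment, the answers carry no information about $S$. Before each query, $S$ therefore has law $\pi_H$, where $H$ consists of the samples alone. By Lemmas 14 and 16, the divergence is at most
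$$qd\eta^2(17e^4\tau+N^{-10})=O(Qd\tau).$$
Pinsker's inequality gives the claim.

*The second bound.* We now bound $\mathrm d_{\rm KL}(\text{real},\text{hybrid})$ for the transcripts alone, one bit at a time. Given a history $H$, let $i$ be the next coordinate to be revealed. Let $C$ be the current query, further restricted by the bits of its answer already revealed.

For fixed $S$, the mean of the next bit has absolute value
$$\frac{|\mathbf E_C[p(x)x_i]|}{\mathbf E_Cp}\le\eta\,\mathbf E_C|\Delta_i\Phi|.$$
Both $C$ and $i$ are determined by $H$, so we may apply Lemma 14 to $\pi_H$ at each point of $C$. The mean $\beta(H)$ of the next bit given $H$ thus satisfies
$$|\beta(H)|\le\eta\big(17e^4\tau+u(H)\big).$$
A bit of mean $\beta$ has divergence at most $\beta^2$ from a uniform bit. Since $u^2\le u$ and $\tau\ge1/n$, Lemma 16 gives $\mathbf E[\beta(H)^2]=O(\eta^2\tau^2)$. There are at most $qd$ bits, so the chain rule and Pinsker's inequality finish the proof. ∎

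### 4.5 Proof of Theorem 3

Suppose that we can choose $w$ so that (2) holds, Lemma 15 applies, and Lemma 17 gives $\delta_{\rm qry}\le0.1$. The last bound holds for all fixed orientations and coins, so it survives averaging over them.

The hybrid transcript is obtained from the samples by a random process that does not depend on $\mathcal D$. By Lemma 15, it is within $0.1$ of the transcript on input $\mathcal U$. The real transcript is therefore within $0.2$ of the transcript on $\mathcal U$. By Lemma 13, however, a tester makes this distance at least $1/3-o(1)$, a contradiction.

It remains to choose $w$ when a conclusion of the theorem fails. In that case $m\le N^2$, as assumed in this section. Take $c$ sufficiently small.

**Item 1.** Let $w=1$. Condition (2) follows from $\varepsilon\ge e^{-c\sqrt n}$. The first bound of Lemma 17 gives $\delta_{\rm qry}^2=O(QdL/n)=O(c)$. Lemma 15 applies if $M<c\,\Gamma/\ell^2$.

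**Item 2.** Let $w$ be the least positive integer with $w^2\ge768\cdot10^8\,L(Q+1)$. Then (5) holds, and $w^2L^2=O((Q+1)\ell^3)=O(cn)$ gives (2). The second bound of Lemma 17 gives
$$\delta_{\rm qry}^2=O\!\left(\frac{(Q+1)^2\,d\,\ell^3}{n^2}\right)=O(c^2).$$
Lemma 15 applies to the monotone or unate ensemble if $M(Q+1)<c\,\Gamma/\ell^3$. It applies to the unrestricted ensemble if $M\le n^2$. ∎

### 4.6 Proofs of Corollaries 4 and 5

Conditions (a)–(c) are understood up to powers of $\ell$.

*Sufficiency.* Condition (a) suffices by [RS09, LNQR26]. Since $q\le m$, condition (c) suffices by Theorem 2(2). Condition (b) suffices by Theorem 2(1) if $Q\le n$, and otherwise it implies (c).

*Necessity.* If $Q\le cn/(d\ell)$, then Theorem 3(1) gives (a). Otherwise $Q=\widetilde\Omega(n/d)$ and $Q+1=O(\ell Q)$, so Theorem 3(2) gives (b) or (c). This direction does not use $q\le m$.

*The table.* Minimizing $M+Q$ subject to (a), (b), or (c) gives, up to a constant factor,
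$$\min\big\{\max\{n/d,\sqrt\Gamma\},\ n/\sqrt d\big\},$$
which is attained with $m=q$. This gives the first two rows.

In the last row, the upper bound is Theorem 2(2). For the lower bound, Theorem 3(2) gives $M>n^2$ or $Q+1=\widetilde\Omega(n/\sqrt d)$. The additive $1$ is absorbed because Theorem 3(1) gives $M+Q=\widetilde\Omega(1)$. ∎

## References

- **[BB16]** A. Belovs and E. Blais. A polynomial lower bound for testing monotonicity. *STOC*, 2016.
- **[BC18]** R. Bhattacharyya and S. Chakraborty. Property testing of joint distributions using conditional samples. *ACM Trans. Comput. Theory* 10(4), 2018.
- **[BCŠV24]** A. Blanca, Z. Chen, D. Štefankovič, and E. Vigoda. Complexity of high-dimensional identity testing with coordinate conditional sampling. *ACM Trans. Algorithms* 21(1), 2024.
- **[CCK+21]** C. Canonne, X. Chen, G. Kamath, A. Levi, and E. Waingarten. Random restrictions of high-dimensional distributions and uniformity testing with subcube conditioning. *SODA*, 2021. arXiv:1911.07357.
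- **[CCR+25]** D. Chakrabarty, X. Chen, S. Ristic, C. Seshadhri, and E. Waingarten. Monotonicity testing of high-dimensional distributions with subcube conditioning. *STOC*, 2025.
- **[CDKS17]** C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart. Testing Bayesian networks. *COLT*, 2017.
- **[CFGM16]** S. Chakraborty, E. Fischer, Y. Goldhirsh, and A. Matsliah. On the power of conditional samples in distribution testing. *SIAM J. Comput.* 45(4), 2016.
- **[CRS15]** C. Canonne, D. Ron, and R. Servedio. Testing probability distributions using conditional samples. *SIAM J. Comput.* 44(3), 2015.
- **[CWX17]** X. Chen, E. Waingarten, and J. Xie. Beyond Talagrand functions: new lower bounds for testing monotonicity and unateness. *STOC*, 2017.
- **[DRV10]** C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.
- **[Gol17]** O. Goldreich. *Introduction to Property Testing.* Cambridge University Press, 2017.
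- **[IS03]** Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
- **[LNQR26]** D. Lee, S. Nadimpalli, M. Qiao, and R. Rubinfeld. Testing unate distributions. arXiv:2607.01573, 2026.
- **[McD89]** C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- **[O'D14]** R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
- **[RS09]** R. Rubinfeld and R. Servedio. Testing monotone high-dimensional distributions. *Random Struct. Algorithms* 34(1), 2009.
- **[Tal96]** M. Talagrand. How much are increasing sets positively correlated? *Combinatorica* 16(2), 1996.
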